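# Global independence of higher-order singular values above a stable-rank threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hackbusch, Kressner and Uschmajew proved that the higher-order singular values of almost every $n\times\cdots\times n$ tensor of order $d\ge3$ are locally independent. We ask when they can be prescribed arbitrarily. For $d\ge3$ and $n\ge18$, we prove that any $d$ normalized singular value vectors of length $n$ and stable rank at least $n^{1/(d-1)}+2$ belong to one real tensor. With $n^{1/(d-1)}-1$ in place of this bound the statement is false. For unequal mode sizes we determine the threshold asymptotically, as the stable ranks grow and $d$ stays fixed. For decaying singular values, including infinite sequences, we give a sufficient condition in terms of a transportation problem with capacities. Its constant is optimal, and the condition is necessary up to a factor depending only on $d$.

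**Keywords:** Tensors · higher-order singular values · stable rank · quantum marginal problem

## 1 Introduction

The singular values of the matricizations of a tensor govern the error of its low-rank approximations. Hackbusch and Uschmajew [8] asked which values can occur simultaneously. Together with Kressner [7], they showed that for almost every $n\times\cdots\times n$ tensor of order $d\ge3$, all sufficiently small perturbations that respect the common norm are possible. Their argument gives no size for these perturbations.

Over $\mathbb C$, the question is the one-body quantum marginal problem; see Krämer [12] for the correspondence. The feasible squared singular values form a polytope, whose inequalities can in principle be obtained from Schubert calculus or invariant theory [11,14,16]. Explicit descriptions are known for binary tensors [9,15] and, by computation, for $n\times n\times n$ tensors with $n\le7$ [2]. Necessary inequalities for arbitrary sizes are derived in [13], and approximate feasibility can be tested algorithmically [3].

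Fewer sufficient conditions are available for large tensors. Bryan, Reichstein and Van Raamsdonk [1] settled the complex case in which the singular values are constant within each mode. Domanov, Stegeman and De Lathauwer [5] studied how to prescribe the largest singular value of each mode. An inner approximation for large order was announced in [6].

Here we show that all singular values can be chosen freely once the largest ones lie below a threshold. We locate this threshold almost exactly for identical mode sizes, and asymptotically for unequal ones. Section 5 treats decaying sequences. The proofs are elementary, work over $\mathbb R$, and realize the prescribed values exactly.

### 1.1 Notation

Throughout, $d\ge3$. For $\mathbf X\in\mathbb R^{n_1\times\cdots\times n_d}$ we write

- $\Omega=[n_1]\times\cdots\times[n_d]$ for the index set, where $[n]=\{1,\dots,n\}$;
- $\mathbf X^{(j)}_k$ for the slice with index $k$ in mode $j$;
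- $G^{(j)}_{\mathbf X}=(\langle \mathbf X^{(j)}_k,\mathbf X^{(j)}_l\rangle)_{k,l}$ for the $j$th Gram matrix;
- $\sigma^{(j)}_{\mathbf X}$ for the square roots of its eigenvalues, in nonincreasing order.

All norms are Euclidean, and $x_\pm=\max(\pm x,0)$. We omit the superscript $(j)$ when the mode is fixed.

## 2 Problem statement

**Definition 2.1.** A *configuration* is a tuple $\Sigma=(\sigma^{(1)},\dots,\sigma^{(d)})$ of nonnegative, nonincreasing unit vectors $\sigma^{(j)}\in\mathbb R^{n_j}$. It is *feasible* if some real tensor satisfies $\sigma^{(j)}_{\mathbf X}=\sigma^{(j)}$ for all $j$. We put $\lambda^{(j)}_k=(\sigma^{(j)}_k)^2$ and call $1/\lambda^{(j)}_1$ the $j$th *stable rank*.

**Problem 2.2.** *For which $t_1,\dots,t_d$ is every configuration with stable ranks at least $t_1,\dots,t_d$ feasible?*

For identical mode sizes we answer this up to an additive constant.

**Theorem 2.3.** *Let $d\ge3$ and $n_1=\dots=n_d=n\ge18$.*

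(i) *Every configuration whose stable ranks are all at least $n^{1/(d-1)}+2$ is feasible.*

(ii) *Some configuration whose stable ranks are all at least $n^{1/(d-1)}-1$ is infeasible.*

In particular, for these sizes, every normalized tensor of full multilinear rank with stable ranks above $n^{1/(d-1)}+2$ gives an interior point in the sense of [7, Problem 2.2]. No genericity is required.

For general sizes and integers $1\le t_j\le n_j$, define

$$
\theta=\max_{i\ne j}\ \max_{c\in\{t_i,n_i\}}\ \frac{c/t_j+n_j/c}{\prod_{q\ne i,j}t_q}.
$$

**Theorem 2.4.** *Let $d\ge3$, let $1\le t_j\le n_j$ be integers, and put $t=\min_jt_j$.*

(i) *If $t\ge8d$ and $\theta\le1-4d/t$, then every configuration with stable ranks at least $t_1,\dots,t_d$ is feasible.*

(ii) *If $\theta>1+2/t$, then some such configuration is infeasible.*

Counting ranks does not give this threshold. For example, take $(t_1,t_2,t_3)=(a,a,a^2/2)$, $n_2=t_2$ and $n_3=t_3$, with $a$ large and even. The rank conditions $n_j\le\prod_{i\ne j}t_i$ permit $n_1\le a^3/2$, whereas independence ends at $n_1\sim a^3/4$.

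### 2.1 A least-squares formulation using Gram matrices

In this subsection, $\lambda^{(j)}\in\mathbb R^{n_j}$ are arbitrary nonnegative, nonincreasing vectors. Put $D_j=\operatorname{diag}(\lambda^{(j)})$ and

$$
E(\mathbf X)=(\|\mathbf X\|^2-1)^2+\sum_j\|G^{(j)}_{\mathbf X}-D_j\|^2 .
$$

This function is coercive. Let $\mathbf X$ be a global minimizer and put $\eta=E(\mathbf X)^{1/2}$.

An orthogonal transformation in one mode conjugates that Gram matrix and preserves the others. By the Hoffman–Wielandt inequality, we may therefore assume that $G^{(j)}_{\mathbf X}=\operatorname{diag}(\mu^{(j)})$ with $\mu^{(j)}$ nonincreasing. Define the residuals

$$
h_0=\|\mathbf X\|^2-1,\qquad h^{(j)}=\mu^{(j)}-\lambda^{(j)},\qquad H(\omega)=h_0+\sum_jh^{(j)}_{\omega_j}\quad(\omega\in\Omega).
$$

**Proposition 2.5.** *The residuals satisfy*

$$
h_0+\sum_j\langle h^{(j)},\lambda^{(j)}\rangle=-\eta^2. \tag{2.1}
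$$

*Moreover, for all nonnegative vectors $w^{(j)}\in\mathbb R^{n_j}$,*

$$
\sum_{\omega\in\Omega}H(\omega)_-\,\min_jw^{(j)}_{\omega_j}\ \le\ \sum_j\sum_{k<l}w^{(j)}_l\,(h^{(j)}_k-h^{(j)}_l)_+ . \tag{2.2}
$$

**Remark 1.** The use of the Hessian of such a functional goes back to Kirwan [10]. The dimension count behind (2.2) is a real version of the tangent space conditions of Ressayre [14] and of Vergne and Walter [16]. What we add is the choice of weights in Section 2.2 and Section 5, which handles all residuals at once.

*Proof.* The gradient of $E$ has entries $4H(\omega)\mathbf X(\omega)$, so $\mathbf X$ is supported on $\{H=0\}$. Hence

$$
0=\sum_\omega H(\omega)\mathbf X(\omega)^2=h_0(1+h_0)+\sum_j\langle h^{(j)},\lambda^{(j)}+h^{(j)}\rangle ,
$$

which is (2.1).

Next we claim that, for $s>0$ and arbitrary sets $S_j\subseteq[n_j]$,

$$
\#\Big\{\omega\in\prod_jS_j:\ H(\omega)=-s\Big\}\le\sum_j\#\{(k,l):\ k<l,\ l\in S_j,\ h^{(j)}_k-h^{(j)}_l=s\}. \tag{2.3}
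$$

Suppose not. Then some nonzero tensor $\mathbf W$, supported on the set on the left, satisfies $\langle \mathbf X^{(j)}_k,\mathbf W^{(j)}_l\rangle=0$ for all triples $(j,k,l)$ counted on the right. In each mode put

$$
B_{kl}=\langle \mathbf X_k,\mathbf W_l\rangle+\langle \mathbf W_k,\mathbf X_l\rangle .
$$

The supports show that $\langle \mathbf X_k,\mathbf W_l\rangle\ne0$ requires $h_k-h_l=s$ and $l\in S_j$. Thus $\langle\mathbf X,\mathbf W\rangle=0$ and $B_{kk}=0$. For $k<l$, the choice of $\mathbf W$ gives $B_{kl}=0$ unless $h_l-h_k=s$. In that case

$$
\lambda_k-\lambda_l=\mu_k-\mu_l+s>0 .
$$

For these pairs set $a_{kl}=-B_{kl}/(\lambda_k-\lambda_l)$, and set $a_{kl}=0$ for all other $k<l$. Let $A_j$ be the skew-symmetric matrix with these entries.

Now evaluate $E$ at $\mathbf X+z\mathbf W$, with $D_j$ replaced by $e^{zA_j}D_je^{-zA_j}$. This replacement amounts to an orthogonal transformation of the tensor, so the resulting function of $z$ is minimal at $z=0$. Its Taylor coefficient of $z^2$ is

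$$
2\sum_\omega H(\omega)\mathbf W(\omega)^2+2\sum_j\sum_{k<l}\Big[\big(B_{kl}+a_{kl}(\lambda_k-\lambda_l)\big)^2+a_{kl}^2(h_k-h_l)(\lambda_k-\lambda_l)\Big].
$$

In each bracket the first term vanishes and the second is nonpositive. The coefficient is therefore at most $-2s\|\mathbf W\|^2<0$, a contradiction.

Finally, take $S_j=\{l:w^{(j)}_l>u\}$ in (2.3), multiply by $s$, sum over $s$, and integrate over $u>0$. This gives (2.2). ∎

### 2.2 A sufficient condition

**Proposition 2.6.** *Let $\Sigma$ be a configuration and $\Gamma>0$. With $\lambda^{(j)}_{n_j+1}=0$, put*

$$
\gamma_j=\max_{1\le l\le n_j+1}\big(\lambda^{(j)}_l+(l-1)\Gamma\big).
$$

*If $\gamma_1\cdots\gamma_d\le\Gamma$, then $\Sigma$ is feasible.*

*Proof.* Let $b_j=\Gamma/\gamma_j$, and fix a mode. By the definition of $\gamma$,

$$
bn\le1,\qquad \lambda_l\le\gamma\,\big(1-b(l-1)\big). \tag{2.4}
$$

We shift mass in $\lambda$ towards later indices with smaller residual. Let $\chi_{kl}=1$ if $k<l$ and $h_k>h_l$, and $\chi_{kl}=0$ otherwise. Define $g_n,\dots,g_1$ recursively by

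$$
g_l\Big(1-b\sum_k\chi_{kl}\Big)=\lambda_l-b\sum_m\chi_{lm}g_m . \tag{2.5}
$$

The factor on the left is at least $1-b(l-1)>0$.

We show by downward induction that $g_l\ge0$. This is clear for $l=n$. Let $l<n$, assume it for all larger indices, and put $S=\sum_{m>l}g_m$. Add the equations (2.5) with indices larger than $l$. The terms $\chi_{km}g_m$ with $k,m>l$ cancel, and we obtain

$$
(1-bl)S\le\sum_{m>l}\lambda_m\le(n-l)\lambda_l .
$$

Since $b(n-l)\le1-bl$, this gives $bS\le\lambda_l$, and so $g_l\ge0$.

Now (2.4) and (2.5) give $g_l\le\gamma$. Summing (2.5), first as it stands and then multiplied by $h_l$, yields

$$
\sum_lg_l=1,\qquad\langle h,\lambda\rangle=\langle h,g\rangle+b\sum_{k<l}g_l(h_k-h_l)_+ . \tag{2.6}
$$

Carry this out in every mode and consider the probability distribution $\pi(\omega)=\prod_jg^{(j)}_{\omega_j}$. By assumption $\prod_{i\ne j}\gamma_i\le b_j$, so $\pi(\omega)\le\min_jb_jg^{(j)}_{\omega_j}$. Apply (2.1) and (2.6), and then (2.2) with $w^{(j)}=b_jg^{(j)}$:

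$$
-\eta^2=\sum_\omega\pi H+\sum_jb_j\sum_{k<l}g^{(j)}_l(h^{(j)}_k-h^{(j)}_l)_+\ \ge\ \sum_\omega\pi\,(H+H_-)\ \ge\ 0 .
$$

Thus $\eta=0$. ∎

## 3 Proof of Theorem 2.3 (identical mode sizes)

**Part (i).** Suppose all stable ranks are at least $t\in[1,n]$. Then $\lambda_l\le1/\max(t,l)$. Choose $\Gamma=1/(tn)$.

The convex function $c\mapsto1/c+(c-1)\Gamma$ takes the value $(n+t-1)/(tn)$ at both $c=t$ and $c=n$, and this value is at least $n\Gamma$. Hence it bounds every $\gamma_j$. By Proposition 2.6, the configuration is feasible whenever

$$
(n+t-1)^d\le(tn)^{d-1}. \tag{3.1}
$$

This holds without any restriction on $n$.

With $\nu=n^{1/(d-1)}$, condition (3.1) reads $(1+(t-1)/n)^{d/(d-1)}\le t/\nu$. Let $t=\nu+2$ and $x=n^{-1/2}$. Since $\nu\le\sqrt n$ and $d/(d-1)\le3/2$, it suffices that

$$
(1+x+x^2)^3\le(1+2x)^2 .
$$

This is equivalent to $2x+7x^2+6x^3+3x^4+x^5\le1$. It holds for $x\le0.24$, and hence for $n\ge18$.

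**Part (ii).** Call a vector *flat of rank $r$* if it has exactly $r$ nonzero entries, all equal. Let $r=\lceil\nu\rceil-1\ge1$. Take flat vectors of rank $r$ in the first $d-1$ modes and of rank $n$ in the last. Any tensor with the first $d-1$ ranks equal to $r$ has last rank at most $r^{d-1}<n$. ∎

The theorem carries over to the hierarchical Tucker format by the decoupling described in [12]. Consider a tree with $d$ leaves whose inner vertices have degree three. Each edge splits the modes into two groups and so defines a matricization.

**Corollary 3.1.** *Let $n\ge18$. Assign to each edge a nonnegative, nonincreasing unit vector in $\mathbb R^n$ of stable rank at least $\sqrt n+2$. Then some real $n\times\cdots\times n$ tensor has these singular values at all edges.*

*Proof.* Theorem 2.3 provides a tensor of order three for each inner vertex. We join these tensors one edge at a time. Suppose $\mathbf Y$ and $\mathbf Z$ have the same singular values $\sigma$ in the mode to be joined. Rotate that mode so that the slices of each tensor are orthogonal with norms $\sigma_k$, and form

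$$
\sum_{\sigma_k>0}\sigma_k^{-1}\,\mathbf Y_k\otimes\mathbf Z_k .
$$

This tensor arises from $\mathbf Y$ through the isometry $e_k\mapsto\mathbf Z_k/\sigma_k$, and symmetrically from $\mathbf Z$. It therefore keeps the singular values at all edges of both parts. ∎

**Remark 2.** A feasible rational triple of squared singular values has a multiple with positive Kronecker coefficient [4,11]. So let $n\ge18$, and take three partitions of $N$ with at most $n$ parts, all of size at most $N/(\sqrt n+2)$. Then some common multiple of them has a positive Kronecker coefficient.

## 4 Proof of Theorem 2.4 (unequal mode sizes)

**Part (i).** Order the modes so that $t_1\le\dots\le t_d$. Put

$$
T=t_1\cdots t_{d-1},\qquad\theta_0=1-\frac{4d}t\ge\frac12,\qquad\frac1\Gamma=\max\Big\{t_1n_1,\dots,t_{d-1}n_{d-1},\ \frac{t\,t_{d-1}^2}4\Big\}.
$$

As in Section 3, convexity gives

$$
\gamma_j\le\max_{c\in\{t_j,n_j\}}(1/c+c\Gamma).
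$$

For $j<d$ we have $\Gamma\le1/(t_jn_j)$, so this maximum is attained at $c=t_j$. Since also $t_j^2\Gamma\le4/t$, we get $\gamma_j\le(1+4/t)/t_j$.

By Bernoulli's inequality, $(1+4/t)^{-(d-1)}\ge\theta_0+4/t$. Proposition 2.6 therefore applies once we show that

$$
\frac1{c\Gamma}+c\le\Big(\theta_0+\frac4t\Big)T\qquad\text{for }c\in\{t_d,n_d\}. \tag{4.1}
$$

*Case $1/\Gamma=t_jn_j$ with $j<d$.* The left side of (4.1) equals $t_j(n_j/c+c/t_j)$, which is at most $\theta T$.

*Case $1/\Gamma=t\,t_{d-1}^2/4$.* The ordering and the definition of $\theta$ give $t_{d-1}\le c\le\theta_0T$. The left side of (4.1) is convex in $c$, so it suffices to check these two endpoints. Since $d\ge3$, we have $t_{d-1}\le T/t$. The two values are thus at most

$$
\Big(\frac14+\frac1t\Big)T\qquad\text{and}\qquad\Big(\theta_0+\frac1{2t}\Big)T .
$$

Both satisfy (4.1).

**Part (ii).** Assume that all configurations with the given stable rank bounds are feasible. Fix $i\ne j$ and $c\in\{t_i,n_i\}$, and put $a=\prod_{q\ne i,j}t_q$. Choose $\lambda^{(i)}$ flat of rank $c$, and $\lambda^{(q)}$ flat of rank $t_q$ for $q\ne i,j$.

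Taking $\lambda^{(j)}$ flat of rank $t_j$ shows that $c\le at_j$. Hence $k=\lceil c/a\rceil-1$ satisfies

$$
0\le k<t_j,\qquad c-a\le ak<c .
$$

Now let $\lambda^{(j)}$ consist of $k$ entries $1/t_j$, followed by $n_j-k$ entries

$$
x=\frac{1-k/t_j}{n_j-k}\le\frac1{t_j}.
$$

In its singular bases, a tensor with this configuration consists of matrices $Y_1,\dots,Y_a\in\mathbb R^{c\times n_j}$ with

$$
\sum_mY_mY_m^T=\frac1cI,\qquad\sum_mY_m^TY_m=\operatorname{diag}(\lambda^{(j)}).
$$

Since $ak<c$, some unit vector $v$ is orthogonal to the first $k$ columns of every $Y_m$. The remaining columns of each $Y_m$ form a matrix of spectral norm at most $\sqrt x$. Therefore

$$
\frac1c=\sum_m\|Y_m^Tv\|^2\le ax ,
$$

which is an instance of Weyl's inequality. Rearranging gives

$$
\frac{n_j}c\le a-\frac{ak}{t_j}+\frac kc\le a-\frac{c-a}{t_j}+\frac1a .
$$

Thus $(c/t_j+n_j/c)/a\le1+1/t_j+1/a^2\le1+2/t$. As $i,j,c$ were arbitrary, $\theta\le1+2/t$. ∎

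## 5 Decaying singular values

The bounds above depend on the mode sizes, so they do not apply to long, decaying sequences. We now allow configurations of infinite length and tensors in $\ell^2(\mathbb N^d)$. Finite vectors are padded with zeros.

### 5.1 A transportation criterion

For each mode let $r(u)=\#\{k:\lambda_k>u\}$ and

$$
\kappa_k=\int_0^{\lambda_k}\frac{du}{r(u)}=\sum_{l\ge k}\frac{\lambda_l-\lambda_{l+1}}l .
$$

The sequence $\kappa$ is nonincreasing. Summing under the integral gives

$$
\lambda_k=\sum_l\min(\kappa_k,\kappa_l)=k\kappa_k+\sum_{l>k}\kappa_l . \tag{5.1}
$$

A *plan with constants* $\beta_1,\dots,\beta_d$ is an array $p\ge0$ on $\mathbb N^d$ such that

$$
\sum_{\omega:\ \omega_j=k}p(\omega)=\lambda^{(j)}_k,\qquad p(\omega)\le\beta_j\kappa^{(j)}_{\omega_j}\qquad\text{for all }j,k,\omega .
$$

These conditions are invariant under a common scaling of $p$ and all $\lambda^{(j)}$. For finite configurations, minimizing $\sum_j\beta_j$ is a linear program.

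**Theorem 5.1.** *Let $d\ge3$ and let $\Sigma$ be a finite or infinite configuration.*

(i) *If $\Sigma$ has a plan with $\sum_j\beta_j\le1/2$, then it is feasible.*

(ii) *For every $d\ge3$, statement (i) becomes false if $1/2$ is replaced by a larger number.*

(iii) *If $\Sigma$ is feasible, then it has a plan with all $\beta_j=8\cdot5^{d-1}$.*

### 5.2 Proof of Theorem 5.1

**Part (i).** Apply Section 2.1 to the first $n$ entries of each $\lambda^{(j)}$, so that $\Omega=[n]^d$. Let $\varepsilon$ be the mass of $p$ outside $\Omega$. The restriction of $p$ to $\Omega$ has marginals $\lambda^{(j)}_k-\delta^{(j)}_k$, with $\delta^{(j)}_k\ge0$ and $\sum_k\delta^{(j)}_k\le\varepsilon$. Put

$$
P=\sum_\Omega pH_+,\qquad Q=\sum_{\omega\in\Omega}H(\omega)_-\min_j\beta_j\kappa^{(j)}_{\omega_j},\qquad U_j=\sum_{k<l\le n}\kappa^{(j)}_l(h^{(j)}_k-h^{(j)}_l)_+ .
$$

The main step is the estimate

$$
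U_j\le P+Q+2\varepsilon\eta\qquad\text{for every }j. \tag{5.2}
$$

Fix $j$ and write $\omega=(k,y)$ with $k=\omega_j$. Then $H(\omega)=h_k-z(y)$ for some function $z$. Let $v(y)=\min_{i\ne j}\beta_i\kappa^{(i)}_{y_i}$. For $\tau\in\mathbb R$ define

$$
R=\{k\le n:h_k>\tau\},\qquad f(x)=\sum_{y:\,z(y)>\tau}\min\big(\beta_jx,v(y)\big),\qquad P_k=\sum_{y:\,z(y)\le\tau}p(k,y).
$$

With $k,l\in[n]$, the three quantities become

$$
P=\int\sum_{k\in R}P_k\,d\tau,\qquad Q=\int\sum_{l\notin R}f(\kappa_l)\,d\tau,\qquad U_j=\int\sum_{\substack{k<l\\k\in R,\ l\notin R}}\kappa_l\,d\tau .
$$

We split the indices $k\in R$ in the last integrand into two kinds.

If $f(\kappa_k)\le k\kappa_k$, then (5.1) and the capacity bounds give

$$
\sum_{l>k}\kappa_l\le\lambda_k-f(\kappa_k)\le P_k+\delta_k .
$$

These indices contribute at most $\sum_{k\in R}P_k+\varepsilon$ in total.

For the second kind, fix $l\notin R$. Let $k$ be the largest index in $R$ below $l$ with $f(\kappa_k)>k\kappa_k$, if one exists. There are at most $k$ such indices. Since $f(x)/x$ is nonincreasing and $\kappa_l\le\kappa_k$, we have $k\kappa_l\le f(\kappa_l)$. So indices of the second kind contribute at most $\sum_{l\notin R}f(\kappa_l)$.

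The integrand of $U_j$ vanishes outside $[\min_kh_k,\max_kh_k]$, an interval of length at most $2\eta$. Integration over this interval proves (5.2).

By (2.2) and (5.2),

$$
Q\le\sum_j\beta_jU_j\le\tfrac12(P+Q+2\varepsilon\eta).
$$

Hence $\sum_\Omega pH\ge P-Q\ge-2\varepsilon\eta$. On the other hand, (2.1) gives $\sum_\Omega pH\le-\eta^2+(d+1)\varepsilon\eta$. It follows that

$$
\eta\le(d+3)\varepsilon .
$$

For finite configurations, $\varepsilon=0$ when $n$ is large, and we are done. Otherwise let $n\to\infty$, so that $\eta\to0$. The minimizers $\mathbf X_n$ have orthogonal slices in each mode, their squared slice norms tend to $\lambda^{(j)}_k$, and $\|\mathbf X_n\|\to1$. For fixed $K$, their squared norm outside $[K]^d$ thus has limit superior at most $\sum_j\sum_{k>K}\lambda^{(j)}_k$. An entrywise convergent subsequence therefore converges in norm, and its limit realizes $\Sigma$.

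**Part (ii).** We omit the normalization. Fix $\beta\in(1/2,1)$ and an even integer $a$. Put $m=a^2$ and let $N$ be large. On $[a+N]\times[a]\times[N]$ define $p(i,j,k)$, independently of $j$, as follows.

| | $k\le m/2$ | $k>m/2$ |
|---|---|---|
| $i\le a$ | $N/m$ | $\beta/N$ |
| $i>a$ | $0$ | $(1-\beta m/N)/(aN)$ |

For $d>3$, add modes of size one. Let $\lambda^{(j)}$ be the marginals of $p$. As $N\to\infty$:

- In mode 1, $\lambda_i\sim aN/2$ and $\kappa_i\sim N/2$ for $i\le a$, while $\lambda_i\to1$ and $\kappa_i\sim1/N$ for $i>a$.
- Mode 2 and the added modes are flat, with $\kappa\ge N/2$.
- In mode 3, $\lambda_k=N$ and $\kappa_k\sim2N/m$ for $k\le m/2$, while $\lambda_k=1$ and $\kappa_k=1/N$ otherwise.

For large $N$, the array $p$ is thus a plan with $\beta_3=\beta$ and all other constants at most $2/a$. The sum of the constants can be made arbitrarily close to $1/2$.

Suppose a tensor had this configuration. In its singular bases, the entries with $i\le a$ occupy $m$ columns of the third matricization. This forces $\sum_{i\le a}\lambda^{(1)}_i\le\sum_{k\le m}\lambda^{(3)}_k$, that is,

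$$
\frac{mN}2+\beta m\Big(1-\frac m{2N}\Big)\le\frac{mN}2+\frac m2 .
$$

This is false for large $N$.

**Part (iii).** Write the tensor in its singular bases and discard indices with $\lambda_k=0$. The normalized slices in any mode are orthonormal, so Bessel's inequality gives

$$
\sum_k\mathbf X(k,y)^2/\lambda_k\le1\qquad\text{for all }y. \tag{5.3}
$$

We obtain a plan by smoothing the squared entries, with a variant of the kernel used in slice sampling. In each mode put

$$
J_k=\big(\min(\lambda_k/2,\lambda_{2k}),\ \lambda_k\big),\qquad g_k=\frac{\lambda_k}{|J_k|}\in[1,2],\qquad Z(u)=\sum_{k:\,u\in J_k}g_k .
$$

For almost every $u\in(0,\lambda_1)$, all $k$ with $r(u)/2<k\le r(u)$ satisfy $u\in J_k$. Hence $Z(u)\ge r(u)/2$. The symmetric kernel

$$
w(k,l)=g_kg_l\int_{J_k\cap J_l}\frac{du}{Z(u)}
$$

then satisfies

$$
\sum_lw(k,l)=\lambda_k,\qquad w(k,l)\le8\kappa_l,\qquad\sum_k\frac{w(k,l)}{\lambda_k}\le5 . \tag{5.4}
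$$

The first two relations are immediate. In the third, indices with $\lambda_k\ge\lambda_l/2$ contribute at most $2$. Any other index with $w(k,l)>0$ has $\lambda_k>\lambda_{2l}$, so $l<k<2l$. Since $r\ge k$ on $J_k$, it contributes at most $4/k$. These terms add up to at most $4\ln2<3$.

Now define

$$
p(\omega)=\sum_{\omega'}\mathbf X(\omega')^2\prod_j\frac{w^{(j)}(\omega'_j,\omega_j)}{\lambda^{(j)}_{\omega'_j}} .
$$

By symmetry and (5.4), its marginals are $\lambda^{(j)}$. For fixed $j$, bound $w^{(j)}$ by $8\kappa^{(j)}_{\omega_j}$ and sum over $\omega'_j$ using (5.3). Each remaining summation contributes a factor of at most $5$. ∎

### 5.3 Algebraic decay

We write $\asymp$ and $\lesssim$ for bounds up to positive constants.

**Corollary 5.2.** *Let $d\ge3$, and let $\sigma^{(j)}_k\asymp k^{-\alpha_j}$ be nonincreasing sequences with $\alpha_j>1/2$, not necessarily normalized. Put $\rho_j=1/(2\alpha_j-1)$.*

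(i) *If $\rho_j<\sum_{i\ne j}\rho_i$ for all $j$, then some real tensor in $\ell^2(\mathbb N^d)$ has exactly these singular values, apart from finitely many.*

(ii) *If $\rho_j>\sum_{i\ne j}\rho_i$ for some $j$, then no such tensor exists.*

*Proof.* Put $\rho=\sum_j\rho_j$ and $T_j(k)=\sum_{l>k}\lambda^{(j)}_l\asymp k^{-1/\rho_j}$.

(i) Represent the index $k$ of mode $j$ by the interval $I^{(j)}_k=(T_j(k),T_j(k-1)]$. For $S_m=(2^{-m-1},2^{-m}]$ with $m$ large, let

$$
p_m(\omega)=|S_m|^{1-d}\prod_j|I^{(j)}_{\omega_j}\cap S_m| .
$$

On the support of $p_m$ we have $\omega_j\asymp2^{m\rho_j}$ and $p_m\lesssim2^{-m(1+\rho)}$. Also $\kappa_k\ge\lambda_k/(2r(\lambda_k/2))\gtrsim\lambda_k/k$. Therefore

$$
p_m(\omega)/\kappa^{(j)}_{\omega_j}\lesssim2^{-m(\rho-2\rho_j)} .
$$

Choose $m_0$ large, and define $n_j\asymp2^{m_0\rho_j}$ by $2^{-m_0}\in I^{(j)}_{n_j}$. The $j$th marginal of $\sum_{m\ge m_0}p_m$ equals $\lambda^{(j)}_k$ for $k>n_j$. It has some value $e_j$ at $k=n_j$ and vanishes for $k<n_j$.

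Replace the first $n_j$ entries of $\lambda^{(j)}$ by $(M+e_j)/n_j$, with $M$ large. This preserves $\kappa^{(j)}_k$ for $k>n_j$ and increases it for $k\le n_j$. The missing marginals all have mass $M$, and we supply them by their product divided by $M^{d-1}$.

As $M\to\infty$, the entries of this array are asymptotic to $M/\prod_in_i$, while $\kappa^{(j)}_k\sim M/n_j^2$ for $k\le n_j$. The ratio is again $\lesssim2^{-m_0(\rho-2\rho_j)}$. Since $\rho>2\rho_j$, the combined plan has $\sum_j\beta_j\le1/2$ if first $m_0$ and then $M$ are large enough. Apply Theorem 5.1(i) after scaling.

(ii) For such a tensor, truncate each mode $i\ne j$ to a large rank $r_i$. The squared error is at most $\sum_{i\ne j}T_i(r_i)$, and the result has $j$th rank at most $\prod_{i\ne j}r_i$. Hence

$$
T_j\Big(\prod_{i\ne j}r_i\Big)\le\sum_{i\ne j}T_i(r_i).
$$

Taking $r_i=\lceil\varepsilon^{-\rho_i}\rceil$ and letting $\varepsilon\to0$ gives $\rho_j\le\sum_{i\ne j}\rho_i$. ∎

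## 6 Conclusions and open problems

For $d\ge3$ and identical mode sizes $n\ge18$, the local independence found in [7] becomes global at stable rank $n^{1/(d-1)}$, up to an additive error of at most $2$. For unequal sizes and large stable ranks, the transition occurs asymptotically at $\theta=1$.

These results do not describe the whole feasible set, and we give no efficient method for finding the tensors. Two narrower questions also remain open. Does stable rank $t$ already suffice when $n=t^{d-1}$ for an integer $t$? And can the constant in Theorem 5.1(iii) be chosen independently of $d$?
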